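# Nash Equilibria of Affine Aggregative Games without Fixed Point Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Paccagnan, Kamgarpour and Lygeros showed that a quadratic aggregative game with nonempty closed convex strategy sets has exactly one Nash equilibrium if its two cost matrices are positive semidefinite and one of them is positive definite. We give a short proof in which the only existence principle is the Weierstrass theorem. We pick a strategy profile of least total regret and show, by completing a square, that this regret is zero. The matrices may be nonsymmetric and the strategy sets unbounded. For symmetric matrices we also shorten the convergence proof of the fixed step projection algorithm.

## I. INTRODUCTION

When many consumers buy a resource whose price depends on their average demand, they play an aggregative game. The charging of plug-in electric vehicles (PEVs) is a standard example, for which [2], [3] construct approximate equilibria. Paccagnan, Kamgarpour and Lygeros [1, Proposition 1] proved that, for an affine price and under the definiteness conditions above, an exact Nash equilibrium (NE) exists and is unique for every population size.

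Their proof converts the game into a variational inequality (VI) and invokes an existence theorem of Hartman–Stampacchia type [4], which they quote for bounded sets. Later treatments [5], [6] cover unbounded sets through the general theory in [7, Theorem 2.3.3]. An elementary existence proof for monotone VIs on compact sets is given in [8]. The simplest complete route known to us is that of Lions and Stampacchia [9]. It converts the VI in turn into a fixed point equation, shows that projections are nonexpansive, tunes a step size to obtain a contraction, and applies Banach's theorem.

In this paper we work in the game itself. Let $V(x)$ be the sum of what the players could save by deviating unilaterally from the profile $x$. If everyone moves a fraction $t$ towards a best reply, this sum becomes at most $(1-t)V(x)+O(t^2)$. Hence the minimum of $V$ is zero.

The underlying ideas are not new. The function $V$ comes from Nikaidô and Isoda [10]. Moving towards best replies is the relaxation method of [11], analyzed as a descent method for a regularized $V$ in [12]. Hofbauer and Sorin [13] derive the minimax theorem from the decay of $V$ under best reply dynamics. An argument of Nikaidô, presented in [14], derives it by minimizing a different merit function. Fukushima [15] shows that stationary points of a regularized gap function solve a VI with positive definite Jacobian. Of these, [12], [13], [15] are the closest to our argument.

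Our contribution is to reduce this line of reasoning, for the game of [1], to two explicit inequalities, (7) and (8) below. They need no derivative of $V$, no continuity of best replies and no dynamics. We also give short proofs of the other two propositions of [1].

Section II contains the main proof and the nonlinear case. Section III treats the projection algorithm, Section IV specializes the results to PEVs, and Section V concludes.

### Notation

We use the Euclidean inner product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|$ and the induced matrix norm. For a possibly nonsymmetric matrix, $A\succ0$ (resp. $A\succeq0$) means $u^\top Au>0$ (resp. $\ge0$) for all $u\ne0$. For $x=(x_1,\dots,x_N)\in\mathbb R^{Nm}$ we write $\bar x=\frac1N\sum_jx_j$, and $x_{-i}$ is $x$ without its $i$-th block.

## II. AGGREGATIVE GAMES AND TOTAL REGRET

### A. Game formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set $K_i\subset\mathbb R^m$ and pays

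$$J_i(x_i,x_{-i})=x_i^\top Qx_i+g(\bar x)^\top x_i, \tag{1}$$

where $Q\in\mathbb R^{m\times m}$ and $g:\mathbb R^m\to\mathbb R^m$ is differentiable. Set $K=\prod_iK_i$, $T_i=\nabla_{x_i}J_i$ and $T=(T_i)_{i=1}^N$.

**Definition 1 (Equilibria and VIs):** A profile $x\in K$ is a NE if each $x_i$ minimizes $J_i(\cdot,x_{-i})$ on $K_i$. It solves $VI(K,T)$ if $\langle T(x),z-x\rangle\ge0$ for all $z\in K$.

**Definition 2 (Monotonicity):** A map $F$ is monotone if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. It is strictly monotone if the inequality is strict for $u\ne v$.

### B. Tools from calculus

We use two facts. The first is the Weierstrass theorem: on a nonempty closed subset of $\mathbb R^n$, a lower semicontinuous real function with bounded sublevel sets attains its minimum. The second is the usual first order condition.

**Lemma 1:** Let $f$ be differentiable on $\mathbb R^n$ and convex on a convex set $S$. Then $y\in S$ minimizes $f$ on $S$ if and only if $\langle\nabla f(y),z-y\rangle\ge0$ for all $z\in S$.

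*Proof:* As $t\downarrow0$, the quotient $[f(y+t(z-y))-f(y)]/t$ tends to $\langle\nabla f(y),z-y\rangle$. For $t\in(0,1]$ it is nonnegative if $y$ is a minimizer, and by convexity it is always at most $f(z)-f(y)$. ∎

Suppose each $J_i$ is convex in $x_i$ on $K_i$. By Lemma 1, $x\in K$ is a NE exactly when $\langle T_i(x),z_i-x_i\rangle\ge0$ for all $i$ and all $z_i\in K_i$. Summing over $i$, or conversely varying one block at a time, gives

$$x\text{ is a NE}\iff x\text{ solves }VI(K,T). \tag{2}$$

### C. Existence and uniqueness of NE: the affine case

Let $g(u)=2(Cu+c)$ with $C\in\mathbb R^{m\times m}$ and $c\in\mathbb R^m$. Expanding (1) gives

$$J_i(x_i+v_i,x_{-i})=J_i(x)+\langle T_i(x),v_i\rangle+v_i^\top\big(Q+\tfrac2NC\big)v_i, \tag{3}$$

$$T_i(x)=\big(Q+Q^\top+\tfrac2NC^\top\big)x_i+2C\bar x+2c. \tag{4}$$

We write $T(x)=Mx+b$. The following is the main result of [1].

**Proposition 1:** Suppose that $Q\succ0$ and $C\succeq0$, or that $Q\succeq0$ and $C\succ0$. Then $T$ is strictly monotone, the Nash equilibria are the solutions of $VI(K,T)$, and there is exactly one NE.

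*Proof:* Put $q(v)=\sum_iv_i^\top(Q+\frac2NC)v_i$. Since $Q+\frac2NC\succ0$, there is $\mu>0$ such that, for all $v$,

$$\langle Mv,v\rangle=q(v)+\sum_iv_i^\top Qv_i+2N\,\bar v^\top C\bar v\ \ge\ q(v)\ \ge\ \mu\|v\|^2. \tag{5}$$

So $T$ is strictly monotone. By (3) each $J_i$ is convex in $x_i$, so (2) holds.

For $x\in K$ define the total regret $V(x)=\max_{z\in K}R(x,z)$, where by (3)

$$R(x,z):=\sum_i\big[J_i(x)-J_i(z_i,x_{-i})\big]=\langle T(x),x-z\rangle-q(x-z). \tag{6}$$

The maximum is attained because $q$ is positive definite. We have $V(x)\ge0$, with equality exactly when $x$ is a NE. Moreover $R$ is convex in $x$, since its quadratic part $\langle Mx,x\rangle-q(x)$ is nonnegative by (5).

*The regret has a minimizer.* For $a,x\in K$, testing the midpoint and using (5) gives

$$V(x)\ \ge\ R\big(x,\tfrac{x+a}2\big)=\tfrac12\langle T(x),x-a\rangle-\tfrac14q(x-a)\ \ge\ \tfrac12\langle T(a),x-a\rangle+\tfrac14q(x-a). \tag{7}$$

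Fixing $a$, we see that $V$ has bounded sublevel sets. As a supremum of continuous functions, $V$ is lower semicontinuous. It therefore attains its minimum on $K$.

*Every minimizer is a NE.* Let $x$ minimize $V$ on $K$, and let $y$ maximize $R(x,\cdot)$ on $K$. In the expansion of the concave quadratic $R(x,\cdot)$ about $y$, the linear term is nonpositive on $K$ by Lemma 1. Hence $R(x,z)\le V(x)-q(y-z)$ for all $z\in K$. For $t\in(0,1)$ and $z\in K$, convexity and (6) now give

$$\begin{aligned}R\big((1-t)x+ty,\,z\big)&\le(1-t)R(x,z)+tR(y,z)\\&\le(1-t)V(x)+t\langle T(y),y-z\rangle-q(y-z)\\&\le(1-t)V(x)+\frac{t^2\|T(y)\|^2}{4\mu}.\end{aligned} \tag{8}$$

The last step uses $q(y-z)\ge\mu\|y-z\|^2$ and completes the square. The maximum of the left side over $z$ is at least $V(x)$, by minimality of $x$. Thus $V(x)\le t\|T(y)\|^2/(4\mu)$ for every $t\in(0,1)$, and so $V(x)=0$.

*Uniqueness.* If $a$ is a NE, then (2) and (7) give $V(x)\ge\frac14q(x-a)>0$ for every other $x\in K$. ∎

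**Remark 1:** The table lists what each approach needs in addition to the positivity of $M$ and the two facts of Section II-B.

| Approach | Additional ingredients |
|---|---|
| [1] | Existence theorem for VIs, quoted for bounded $K$ |
| [5], [6] | Existence theorem for strongly monotone VIs |
| [9] | Fixed point reformulation, nonexpansiveness of projections, a step size tuned to a Lipschitz constant, Banach's theorem |
| [12], [15] | Differentiation of a maximum value function |
| This paper | Inequalities (7) and (8) |

For a reader who takes the properties of projections and Banach's theorem as given, the argument of [9] is also only a few lines long. The simplification over [9] is that these prerequisites, the auxiliary map and the iteration are all removed.

**Remark 2:** Quoting the theorem of [9] would amount to quoting Proposition 1 itself, which contains its finite dimensional case. Indeed, let $L\succ0$, $\ell\in\mathbb R^m$, and let $S\subset\mathbb R^m$ be nonempty, closed and convex. Take $N=2$, $K_1=K_2=S$, $Q=L/2$, $C=(L-L^\top)/2$ and $c=\ell/2$. The unique NE is invariant under exchanging the players, so it has the form $(u,u)$. Since $T_i(u,u)=Lu+\ell$, we get $\langle Lu+\ell,w-u\rangle\ge0$ for all $w\in S$.

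### D. Characterization of NE: the nonlinear case

The next statement contains [1, Proposition 2], where $g$ is assumed twice differentiable and strictly monotone. Like that result, it characterizes the equilibria and does not assert that one exists.

**Proposition 2:** Suppose that $Q\succeq0$, that each $K_i$ lies in the nonnegative orthant, and that $g$ is differentiable and monotone with convex components. Then the Nash equilibria are the solutions of $VI(K,T)$.

*Proof:* Fix $x_{-i}$ and let $h(u)=g\big(\frac1N(u+\sum_{j\ne i}x_j)\big)$, which is monotone with convex components. For $u,v\in K_i$ and $t\in[0,1]$, the vector $w=(1-t)u+tv$ is nonnegative. Therefore

$$\begin{aligned}\langle h(w),w\rangle&\le\langle(1-t)h(u)+th(v),w\rangle\\&=(1-t)\langle h(u),u\rangle+t\langle h(v),v\rangle-t(1-t)\langle h(u)-h(v),u-v\rangle.\end{aligned}$$

The last inner product is nonnegative, so $u\mapsto\langle h(u),u\rangle$ is convex on $K_i$. As $Q\succeq0$, so is $J_i(\cdot,x_{-i})$, and (2) applies. ∎

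## III. ALGORITHMS

We return to the setting of Proposition 1 and denote the NE by $x^\star$. Let $\mathrm{Proj}_K[w]$ be the point of $K$ nearest to $w$. The algorithm studied in [1] is

$$x^{k+1}=\mathrm{Proj}_K\big[x^k-\gamma T(x^k)\big]. \tag{9}$$

It is decentralized: $K$ is a product, so by (4) the update of player $i$ depends on the others only through $\bar x^k$.

### A. Fixed step Projection Algorithm

**Proposition 3 (Convergence):** In addition to the hypotheses of Proposition 1, let $Q$ and $C$ be symmetric. Put $A=Q+\frac1NC$ and $B=Q+\frac{N+1}NC$. If $0<\gamma<1/\lambda_{\max}(B)$, then for every $x^0$

$$\|x^k-x^\star\|\le\rho^k\|x^0-x^\star\|,\qquad\rho=\max\{\|I-2\gamma A\|,\|I-2\gamma B\|\}<1.$$

*Proof:* Let $e^k=x^k-x^\star$. Lemma 1, applied to the squared distance minimized in (9), gives $\langle x^{k+1}-x^k+\gamma T(x^k),e^{k+1}\rangle\le0$. By (2), $\gamma\langle T(x^\star),e^{k+1}\rangle\ge0$. Subtracting yields $\|e^{k+1}\|^2\le\langle e^k-\gamma Me^k,e^{k+1}\rangle$, and hence

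$$\|e^{k+1}\|\le\|e^k-\gamma Me^k\|. \tag{10}$$

By (4), $(Mv)_i=2A(v_i-\bar v)+2B\bar v$. The deviations $v_i-\bar v$ sum to zero, so

$$\|v-\gamma Mv\|^2=\sum_i\|(I-2\gamma A)(v_i-\bar v)\|^2+N\|(I-2\gamma B)\bar v\|^2\le\rho^2\|v\|^2.$$

Finally $A\succ0$ and $B-A\succeq0$, so the eigenvalues of both symmetric matrices lie in $(0,1/\gamma)$. Thus $\rho<1$. ∎

**Remark 3:** Evaluating $u^\top Bu$ on unit vectors gives $\lambda_{\max}(B)\le\lambda_{\max}(Q)+\frac{N+1}N\lambda_{\max}(C)$. Proposition 3 therefore covers the whole range $0<\gamma<(\lambda_{\max}(Q)+\frac{N+1}N\lambda_{\max}(C))^{-1}$ of [1, Proposition 3].

No step $\gamma\ge1/\lambda_{\max}(B)$ works for all strategy sets. If $K=\mathbb R^{Nm}$ and every block of $e^0$ equals the same top eigenvector of $B$, then $e^k=(1-2\gamma\lambda_{\max}(B))^ke^0$, which does not tend to zero.

### B. Variable step Projection Algorithm

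Inequality (10) does not use symmetry. Suppose (9) is run with steps $\gamma_k\ge0$ such that $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. By (5) and (10), for all large $k$,

$$\|e^{k+1}\|^2\le\big(1-2\mu\gamma_k+\gamma_k^2\|M\|^2\big)\|e^k\|^2\le\exp(-\mu\gamma_k)\|e^k\|^2.$$

So $x^k\to x^\star$ under the hypotheses of Proposition 1 alone.

## IV. APPLICATION TO PEV CHARGING

In the model of [1], [2], vehicle $i$ spreads a required charge $E_i\ge0$ over $m$ periods, so that $K_i=\{u\in\mathbb R^m: u\ge0,\ \sum_lu^l=E_i\}$. The price in period $l$ is $p((\bar x^l+d_l)/\kappa)$, where $d_l$ is the inflexible demand and $\kappa>0$ the production capacity, both per vehicle.

For $p(r)=\alpha r$ with $\alpha>0$, this is the affine game with $Q=0$, $C=\frac\alpha{2\kappa}I$ and $c=\frac\alpha{2\kappa}d$. Propositions 1 and 3 recover the conclusions of [1]: there is a unique NE, and (9) converges to it for $0<\gamma<\frac{2\kappa}\alpha\frac N{N+1}$. For $p(r)=\beta\max\{r,0\}^{3/2}$ with $\beta>0$, Proposition 2 identifies the equilibria with the solutions of the VI.

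## V. CONCLUSIONS

We proved the existence and uniqueness theorem of [1] for affine prices by minimizing total regret, allowing nonsymmetric matrices and unbounded strategy sets. A midpoint estimate yields a minimizer and rules out a second equilibrium, and a completed square shows that the minimizer is an equilibrium. For symmetric matrices, separating the mean from the deviations gives convergence of the fixed step algorithm without computing the spectrum of a Kronecker product.
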